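# Minimax Regret of Contextual Diagnosis Under a False Negative Constraint, With and Without Follow-Up

Claude

*Autonomous unpublished manuscript*

***Abstract*—A diagnostic support tool should order few unnecessary biopsies while missing no more than a prescribed fraction of cancers. For $T$ patients with $d$ contextual features, Song, Hsu, Xu and van der Schaar bounded the regret of such a tool by $O(T^{g(d)})$, where $g(d)>1-1/(d+3)$, assuming that every outcome is revealed. This paper determines the optimal exponent. Under the same Lipschitz and covering assumptions, the minimax regret is $\Theta(T^{d/(d+2)})$ for $d\ge3$, with the false negative constraint holding at all times with high probability. For $d\ge4$, the same exponent is attainable even if only biopsied patients reveal their outcomes. This fails if the decision surface is only known to have bounded area: the loss of follow-up then raises the exponent to $(d+1)/(d+3)$. We obtain matching exponents for every follow-up rate, without a margin condition or a lower bound on the context density.**

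***Index Terms*—Computer-aided diagnosis, online learning, Neyman–Pearson classification, partial feedback, minimax regret.**

## I. Introduction

A physician who sees a borderline finding must choose between a biopsy and later imaging. Song et al. [1] modeled this choice as an online problem: learn from patient contexts to minimize the false positive rate (FPR), subject to a tolerance $\eta$ on the false negative rate (FNR). Their Theorem 1 bounds the aggregate regret by $O(T^{g(d)})$ and the regret for patient $t$ by $O(t^{g(d)-1})$, where

$$g(d)=1-\frac{1}{d+3/2+\sqrt{9+8d}/2}.$$

The proof uses Lipschitz continuity of the risk and of the context density, together with a covering property of the decision surface.

That theorem leaves three questions open: (1) whether the exponent is optimal; (2) whether the tolerance can be respected while the system is still learning; and (3) what happens when patients who are not biopsied fail to return. We answer all three. For the five features used in [1], the exponent falls from $9/10$ to the optimal value $5/7$, even if nobody returns for follow-up.

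Section II reviews earlier work and Section III gives the model. Section IV presents two algorithms and their guarantees. Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

### A. Classification Under an Error Constraint

The batch problem is Neyman–Pearson classification. Scott and Nowak [2] analyzed dyadic trees with a vanishing violation of the constraint. Rigollet and Tong [4] enforced the constraint with high probability, Tong [5] obtained plug-in rates under margin and detection conditions, and Kalan and Kpotufe [6] studied distribution-free rates.

The closest work on our geometric assumptions is [3]. Its rates for unconstrained, fully labeled classification include the exponent $2/(d+2)$, with a logarithmic factor. We borrow its idea of controlling the estimation error separately at each scale. Our bias bound is the usual one for Besov integral probability metrics [7].

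### B. Learning With Partial Feedback

Observing a label only after a positive decision is known as apple tasting [8]. Unconstrained Lipschitz contextual bandits have regret $T^{(d+1)/(d+2)}$, which improves under a margin condition [9]. For a finite policy class $\Pi$, the regret is $O(\sqrt{T\log|\Pi|})$ [10], [11]. For trees of resolution $h$ around a surface, this gives $\sqrt{Th^{1-d}}+Th^2$, hence at best $T^{(d+1)/(d+3)}$. Theorem 2 beats this rate for $d\ge4$, while also enforcing the constraint.

Bechavod et al. [12] imposed error-rate constraints at every round of apple tasting with a finite class. They proved a tight trade-off between regret $T^{2a}$ and violation $T^{-a}$. The $T^{2/3}$ term below has the same origin; see also the audit bounds in [16]. Recent work treats general constraints through regression oracles [13], safe testing in logistic models [14], and asymptotic risk control at every round [15]. These works do not give regret rates in terms of the decision surface.

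Our first algorithm adapts the variance control of [11]. The second combines recursive sparse sampling, in the spirit of [17], with Frank–Wolfe steps [18]. Table I summarizes the comparison.

**TABLE I. Exponent of $T$ in the regret, for $d\ge4$**

| | Decision surface | Full follow-up | No follow-up | Lower bound |
|---|---|---|---|---|
| [1] | Covering property | $g(d)$ | Not treated | None |
| This paper | Covering property | $d/(d+2)$ | $d/(d+2)$ | Matching |
| This paper | Bounded area | $d/(d+2)$ | $(d+1)/(d+3)$ | Matching |
| This paper | Arbitrary | $(d+1)/(d+2)$ | $(d+1)/(d+2)$ | Matching |

Every exponent in the last three rows is smaller than $g(d)$.

## III. System Model

### A. Patients and Feedback

The pairs $(x_t,s_t)\in[0,1]^d\times\{0,1\}$ are i.i.d., and $s_t=1$ means malignant. We take $d\ge2$; a single feature can be padded with an independent uniform one. The context density $f$ and the risk $\sigma(x)=\Pr(s_t=1\mid x_t=x)$ are $L$-Lipschitz, so $f\le F:=1+L\sqrt d$. The prevalence $p=\int\sigma f$ lies in $[p_0,1-p_0]$, where $p_0>0$.

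A *strategy* is a measurable function $\pi:[0,1]^d\to[0,1]$ giving the probability of a biopsy. The algorithm chooses $\pi_t$ before patient $t$ arrives. The context is always observed. The outcome is observed after a biopsy, and otherwise with a known probability $\rho\in[0,1]$, independently of everything else. The model of [1] is $\rho=1$.

### B. Diagnostic Recommendation Problem

Let

$$\mathrm{FPR}(\pi)=\frac{\int\pi(1-\sigma)f}{1-p},\qquad \mathrm{FNR}(\pi)=\frac{\int(1-\pi)\sigma f}{p}.$$

Fix $\eta\in(0,1)$. A strategy is *feasible* if its FNR is at most $\eta$. Let $\lambda$ be an $\eta$-quantile of $\sigma(x_t)$ given $s_t=1$. Let $\pi^*$ equal $1$ where $\sigma>\lambda$ and $0$ where $\sigma<\lambda$. On the *decision surface* $\Gamma=\{\sigma=\lambda\}$, let it equal a constant chosen so that $\mathrm{FNR}(\pi^*)=\eta$. This strategy is optimal, as Proposition 1 recalls.

Write $X(\pi)=\mathrm{FPR}(\pi)-\mathrm{FPR}(\pi^*)$. The individual patient regret (IPR) and aggregate system regret (ASR) are

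$$r(t)=E[X(\pi_t)_+],\qquad R(T)=\sum_{t\le T}r(t).$$

Taking positive parts only strengthens the upper bounds. An algorithm is *$\delta$-safe* on a class if, for every distribution in the class, with probability at least $1-\delta$ all of its strategies are feasible.

### C. Classes of Distributions

A *cell of level $j$* is a member of the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. We use three classes.

- $\mathcal P_L$ contains all distributions described above.
- $\mathcal P_A$ also requires that $\Gamma$ have $(d-1)$-dimensional Hausdorff measure at most $K$.
- $\mathcal P_C$ instead requires that $\Gamma$ meet at most $K2^{j(d-1)}$ cells of level $j$, for every $j\ge0$.

The last condition is the covering property invoked in [1, Appendix B], required here only of cells that meet $\Gamma$. It implies the area condition with a larger $K$. With $1/0=\infty$, define

$$\psi(t)=\min\{(\rho t)^{-1/2},\,t^{-1/3}\},\qquad \phi_L(t)=t^{-1/(d+2)},$$

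$$\phi_A(t)=\min\{(\rho t)^{-2/(d+2)},\,t^{-2/(d+3)}\}+\psi(t),\qquad \phi_C(t)=t^{-2/(d+2)}+\psi(t).$$

Positive constants $c,C$ may change from line to line. They may depend on $d,L,K,p_0,\eta,\delta$, but never on $\rho$, $t$ or $T$.

## IV. Diagnostic Recommendation Algorithms

### A. Structure of the Optimal Strategy

Define the biopsy rate $B(\pi)=\int\pi f$, the detected mass $D(\pi)=\int\pi\sigma f$, and the slack $G(\pi)=D(\pi)-(1-\eta)p$. Feasibility means $G\ge0$. With $\Lambda=2/(\eta p_0)$ and $G_-=\max(-G,0)$, put

$$b=B-B(\pi^*),\qquad \mathcal L=\lambda b-G,\qquad \mathcal E=b+\Lambda G_-.$$

The functional $\mathcal E$ is convex. Write $\mathrm{mix}_\alpha\pi=(1-\alpha)\pi+\alpha$ for $\alpha\in[0,1]$.

**Proposition 1:** Every strategy $\pi$ satisfies the following.

(a) $\mathcal L=\int|\pi-\pi^*||\sigma-\lambda|f$. If $\pi$ is feasible, then $X\ge b-G\ge\mathcal L$.

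(b) $\max(|b|,|G|,\mathcal L/2)\le\mathcal E\le C(|b|+\mathcal L)$.

(c) $G(\mathrm{mix}_\alpha\pi)\ge\alpha\eta p_0-\mathcal E(\pi)$ and $X(\mathrm{mix}_\alpha\pi)\le\alpha+2\mathcal E(\pi)/p_0$.

*Proof:* See Appendix A. ■

Thus a strategy with small $\mathcal E$ can be made feasible at a proportionally small cost.

### B. Description of the Barrier Algorithm

Let $A_j$ denote Lebesgue averaging over the cells of level $j$, and let $\partial_j=A_j-A_{j-1}$. Let $\Pi_j$ be the set of strategies that are constant on these cells. Define

$$\|v\|_{(j)}=\sum_{Q:\ \mathrm{level}(Q)\le j}\max_Q|v|,\qquad \mathcal C(\pi)=\sup_{j\ge1}\max\Big\{2^{j\kappa}\|\partial_j\pi\|_1,\ \frac{\|\partial_j\pi\|_{(j)}}{N_j}\Big\}.$$

The complexity $\mathcal C$ is a seminorm, vanishes on constants, and satisfies $\mathcal C(A_J\pi)\le\mathcal C(\pi)$. For a sample size $n$, let $z=\log(8n/\delta)$ and choose

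$$(\kappa,N_j,\ell)=\begin{cases}(0,\ 2^{jd},\ 1)&\text{for }\mathcal P_L,\\ (1,\ j2^{j(d-1)},\ z)&\text{for }\mathcal P_A,\\ (1,\ 2^{j(d-1)},\ 1)&\text{for }\mathcal P_C.\end{cases}$$

If $d=2$ and $\kappa=1$, take $\ell=z^3$ instead. Set

$$h=\min\Big\{\Big(\frac{\ell}{\rho n}\Big)^{\frac1{d+2}},\Big(\frac zn\Big)^{\frac1{d+2+\kappa}}\Big\},\qquad J=\max\{0,\lceil\log_2(1/h)\rceil\},$$

$$\gamma(n)=\min\Big\{1,\ h^{1+\kappa}+\min\Big\{\Big(\frac z{\rho n}\Big)^{1/2},\Big(\frac zn\Big)^{1/3}\Big\}\Big\}.$$

**Barrier algorithm.** Start with $\pi^{(0)}\equiv1$. In epoch $m=0,1,\dots$, let $n=2^m$ and $\gamma=\gamma(n)$, and do the following.

1. Apply $\pi^{(m)}$ to $2n$ patients. Put $q=\rho+(1-\rho)\pi^{(m)}$. Let $W_i=s_i/q(x_i)$ if the outcome is observed, and $W_i=0$ otherwise.
2. From the first $n$ patients, form $\hat B(\pi)=n^{-1}\sum\pi(x_i)$ and $\hat G(\pi)=n^{-1}\sum(\pi(x_i)-1+\eta)W_i$. Form $\tilde G$ in the same way from the other $n$.
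3. Among $\pi\in\Pi_J$ with $\hat G(\pi)\ge0$, let $\hat\pi$ minimize
$$\hat B(\pi)+\gamma\,\mathcal C(\pi)^2+\gamma\int\log\frac{1+\gamma}{\pi+\gamma}\,dx.\tag{1}$$
4. Put $\chi=z/(n\min q)$. Let $\alpha$ be the least number in $[\gamma,1]$ with $\tilde G(\mathrm{mix}_\alpha\hat\pi)\ge2\sqrt\chi+2\chi$, or $1$ if there is none. Set $\pi^{(m+1)}=\mathrm{mix}_\alpha\hat\pi$.

Step 3 is a convex program in $O(n)$ variables, and $\pi\equiv1$ satisfies its constraint. The logarithmic term keeps enough biopsies wherever a competitive strategy would order them.

### C. Evaluation of Algorithm Performance

**Theorem 1:** The barrier algorithm is $\delta$-safe for every distribution with $p>0$, whether Lipschitz or not. On the class for which it is tuned,

$$r(t)\le C\gamma(t),\qquad R(T)\le CT\gamma(T).$$

In particular, on $\mathcal P_C$ with $\rho=1$ and $d\ge3$, we have $r(t)\le Ct^{-2/(d+2)}$ and $R(T)\le CT^{d/(d+2)}$.

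*Proof:* See Appendices B and C. ■

The algorithm does not use $T$, $L$, $K$ or $p_0$.

### D. Algorithm Performance With Scarce Follow-Up

When $\rho=0$, Theorem 1 gives the same exponent on $\mathcal P_C$ as on $\mathcal P_A$. The covering property allows more, because it forces small high-risk regions to occur in clusters.

The *search algorithm*, specified in Appendix E, exploits this. It concentrates additional biopsies on sparse random subtrees of cells and descends into those that contain enough high-risk cells. It pays for these biopsies by withdrawing others that are near the threshold. It uses the constants of the class, but it does not know $\lambda$.

**Theorem 2:** For every $\varepsilon>0$ there is a constant $C$, independent of $\delta$, for which the search algorithm has the following guarantee on $\mathcal P_C$. With probability at least $1-\delta$, for all $t$,

$$\mathrm{FNR}(\pi_t)\le\eta,\qquad X(\pi_t)\le C\log^C(8t/\delta)\,\big(t^{\varepsilon-2/(d+2)}+\psi(t)\big).$$

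*Proof:* See Appendices D and E. ■

## V. Limits of Achievable Performance

Let $R^*(T)$ be the infimum of the worst-case ASR on a class, taken over algorithms that are $\delta$-safe on it. These algorithms may know $T$.

**Theorem 3:** Let $\eta\le1/4$, $p_0\le\eta/5$, $L\ge2$, $K\ge2d+1$ and $\delta\le1/10$. For $T\ge C$ and every $\rho$, the value $R^*(T)$ is at least $cT\phi_L(T)$ on $\mathcal P_L$, $cT\phi_A(T)$ on $\mathcal P_A$, and $cT\phi_C(T)$ on $\mathcal P_C$. On $\mathcal P_A$ it is also at least $cT(\log T/T)^{2/(d+2)}$.

*Proof:* See Appendix F. ■

Running the search algorithm with $\delta/T$ in place of $\delta$ turns Theorem 2 into a bound on the ASR. The three theorems then give the following.

**Corollary 1:** Under the conditions of Theorem 3, uniformly in $\rho$,

$$R^*(T)=T^{1+o(1)}\phi_C(T)\quad\text{on }\mathcal P_C.$$

On $\mathcal P_A$ and $\mathcal P_L$, the value $R^*(T)$ equals $T\phi_A(T)$ and $T\phi_L(T)$ up to logarithmic factors. For $\rho=1$ and $d\ge3$, its exact orders on $\mathcal P_C$, $\mathcal P_A$ and $\mathcal P_L$ are

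$$T^{\frac d{d+2}},\qquad T^{\frac d{d+2}}(\log T)^{\frac2{d+2}},\qquad T^{\frac{d+1}{d+2}}.$$

## VI. Discussion and Future Works

The results can be summarized as follows.

- In the model of [1] with $d\ge3$, the regret is determined up to constants, with the tolerance respected throughout learning.
- Under the covering property, missing follow-up affects the exponent only through $T\psi(T)\le T^{2/3}$, the cost of certifying the FNR.
- Under bounded area alone, a complete loss of follow-up also costs as much as one additional feature.

Several matters remain open. We have not removed the factor $t^\varepsilon$ in Theorem 2, and logarithmic gaps remain for $d=2$ and for small $\rho$. The constants grow quickly with $d$, and we report no experiments. Unlike the algorithm of [1], ours randomize their recommendations, which would need ethical review before clinical use. A further question is how to handle return rates that depend on the outcome.

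## Appendix A: Proof of Proposition 1

Since $G(\pi^*)=0$, we have $\mathcal L=\int(\pi-\pi^*)(\lambda-\sigma)f$, and the integrand is nonnegative. Also $(1-p)X=b-G$. If $G\ge0$, then $b\ge G/\lambda\ge0$, so $b-G\ge\lambda b-G\ge0$. This proves (a).

We have $\eta p=\int(1-\pi^*)\sigma f\le\lambda$, so $\Lambda\ge2/\lambda\ge2$. If $G\ge0$, then $\mathcal E=b\ge G$. If $G<0$, then $b\ge-|G|/\lambda\ge-\Lambda|G|/2$, so $\mathcal E\ge\max(|b|,\Lambda|G|/2)$. The rest of (b) follows from $\mathcal L\le|b|+|G|$ and $|G|\le|b|+\mathcal L$.

Part (c) follows from (b), because $G$ and $X$ are affine, $G(1)=\eta p$, and $X(1)\le1$. ■

## Appendix B: Approximation and Concentration

**Lemma 1.** On each class, $\mathcal C(\pi^*)\le C$. Every strategy satisfies

$$|B(\pi-A_J\pi)|+|D(\pi-A_J\pi)|\le C\,\mathcal C(\pi)\,2^{-J(1+\kappa)}.$$

*Proof:* On $\mathcal P_L$, the first claim follows from $|\partial_j\pi^*|\le1$. For the other classes, note that $\pi^*$ is constant on every convex set that misses $\Gamma$.

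On $\mathcal P_C$, the function $\partial_j\pi^*$ vanishes on every cell of level at most $j$ whose parent misses $\Gamma$. Hence $\|\partial_j\pi^*\|_1\le2K2^{-j}$ and

$$\|\partial_j\pi^*\|_{(j)}\le1+2^dK\sum_{i<j}2^{i(d-1)}\le C2^{j(d-1)}.$$

On $\mathcal P_A$, take two independent uniform points in a level-$j$ cell $Q$, and move from one to the other a coordinate at a time. A move changes $\pi^*$ only if its segment meets $\Gamma$. Projections do not increase Hausdorff measure, so this has probability at most $2^{j(d-1)}\mathcal H^{d-1}(\Gamma\cap Q)$. Multiplying by $|Q|$ and summing gives $\|\pi^*-A_j\pi^*\|_1\le dK2^{-j}$, so $\|\partial_j\pi^*\|_1\le2dK2^{-j}$. Finally, $\|v\|_{(j)}\le(j+1)2^{jd}\|v\|_1$ whenever $v$ is constant on level-$j$ cells.

For the second claim, let $\varphi$ be $f$ or $\sigma f$. Both are Lipschitz, so

$$\Big|\int\varphi\,\partial_j\pi\Big|=\Big|\int(\varphi-A_{j-1}\varphi)\,\partial_j\pi\Big|\le C2^{-j}\|\partial_j\pi\|_1.$$

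Sum over $j>J$, using $A_j\pi\to\pi$ in $L^1$. ■

**Lemma 2.** Let $(x_i,W_i)$, $i\le n$, be i.i.d., where $x_i$ has density $f$, $0\le W\le1/q_0$ and $E[W\mid x]\le1$. Put $Z(v)=n^{-1}\sum v(x_i)W_i-E[v(x)W]$. For $y>0$, each of the following holds with probability at least $1-2e^{-y}$.

(a) For fixed $|v|\le1$ and $0<\nu\le q_0$, we have $|Z(v)|\le\nu E[v^2W^2]+y/(\nu n)$.

(b) For fixed $|v|\le1$, we have $|Z(v)|\le2\sqrt\chi+2\chi$, where $\chi=y/(q_0n)$.

(c) If $2^{J\kappa}(N_J+y)\le q_0n$, then all strategies satisfy

$$|Z(A_J\pi-A_0\pi)|\le C(1+\mathcal C(\pi))\sum_{j=1}^J\sqrt{\frac{2^{-j\kappa}(N_j+y)}{q_0n}}.$$

Parts (a) and (b) hold for any distribution of $x_i$.

*Proof:* Part (a) is the Chernoff bound with $e^u\le1+u+u^2$ for $|u|\le1$. For (b), take $\nu=q_0\min(1,\sqrt\chi)$ and use $EW^2\le1/q_0$.

For (c), let $S$ be a nonempty union of level-$j$ cells. The cells of level at most $j$ that meet $S$ form a rooted tree with $\|1_S\|_{(j)}$ nodes, and this tree determines $j$ and $S$. There are at most $2^{2^dk}$ such trees with $k$ nodes. Apply (a) to each, with $y+(2^d+1)k$ in place of $y$ and with $\nu_j=(q_02^{j\kappa}(N_j+y)/n)^{1/2}\le q_0$. A union bound gives, for all $j\le J$ and all $v=1_S$,

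$$|Z(v)|\le\frac{\nu_jF\|v\|_1}{q_0}+\frac{C(\|v\|_{(j)}+y)}{\nu_jn}.$$

The identity $v=\int_0^1(1\{v>u\}-1\{v<-u\})\,du$ extends this to $v=\partial_j\pi$, because $\int_0^1\|1\{\pm v>u\}\|_{(j)}\,du\le\|v\|_{(j)}$. Sum over $j$. ■

## Appendix C: Proof of Theorem 1

*Safety.* Condition on everything before the second half of an epoch. By Lemma 2(b), with failure probability at most $4e^{-z}=\delta/(2n)$, we have $|\tilde G-G|\le2\sqrt\chi+2\chi$ at $\hat\pi$ and at $1$. The same bound then holds at all their mixtures, so step 4 returns a feasible strategy. The failure probabilities sum to $\delta$.

For the regret, we may assume that $m$ exceeds a constant. Then $h$ and $\gamma$ decrease with $m$. Hence $\pi^{(m)}\in\Pi_J$ and $q\ge\max(\rho,\gamma)$, which gives $\chi\le\gamma^2$. Moreover,

$$n^{-1/(d+2)}\le h\le(z/n)^{1/(d+3)},\qquad J\le Cz,\qquad \gamma\ge n^{-1/2}.$$

Put $V_m(\pi)=\int\pi/\pi^{(m)}\,dx$. Below, $\pi$ ranges over strategies with $\mathcal C(\pi)<\infty$.

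**Lemma 3.** Fix $\theta\in(0,1)$. Given the earlier epochs, with probability at least $1-C/n$, we have $|\hat G(1)-\eta p|\le C\gamma$ and, for all $\pi$,

$$|\hat B(A_J\pi)-B(\pi)|+|\hat G(A_J\pi)-G(\pi)|\le\gamma\big[\theta V_m(\pi)+C_\theta(1+\mathcal C(\pi))\big].$$

*Proof:* We use Lemma 2 twice, with $W=1$ and with the weights of step 1. Part (b) gives $|Z(1)|\le4\gamma$. By Lemma 1, it remains to bound $Z(A_J\pi)$.

Suppose first that $h^{d+2}=\ell/(\rho n)$. Part (c) applies with $q_0=\rho$ and $y=z$, since $Czh^{-d}\le h^{-d-2}$ for large $m$. The choice of $\ell$ gives

$$\sum_{j\le J}\sqrt{2^{-j\kappa}(N_j+z)}\le C\sqrt\ell\,h^{\kappa-d/2}.$$

Indeed, for $d>2\kappa$ the terms involving $N_j$ grow geometrically, and $J\sqrt z\le Ch^{-1/2}$. For $d=2\kappa$ the sum is at most $Cz^{3/2}$. Therefore $|Z(A_J\pi)|\le C(1+\mathcal C(\pi))\gamma$.

Otherwise $h^{d+2+\kappa}=z/n$. At most $e^{Czk}$ sets are symmetric differences of $k\ge1$ cells of level at most $J$. Part (a) with $\nu=\theta\gamma/(2F)$ and a union bound give, for all such $k$ and $S$,

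$$|Z(1_S)|\le\tfrac12\theta\gamma V_m(1_S)+\frac{C_\theta zk}{\gamma n}.$$

Comparing $\{A_j\pi>u\}$ with $\{A_{j-1}\pi>u\}$ for each $j$ writes $\{A_J\pi>u\}$ as a symmetric difference of $k(u)$ cells, where

$$\int_0^1k(u)\,du\le1+\sum_{j\le J}2^{jd}\|\partial_j\pi\|_1\le C(1+\mathcal C(\pi))h^{\kappa-d}.$$

Integrate over $u$, and use $V_m(A_J\pi)=V_m(\pi)$ and $zh^{\kappa-d}/n=h^{2+2\kappa}\le\gamma^2$. ■

*One epoch.* Put $\Psi_m=\mathcal C^2+\mathcal E/\gamma\ge0$. Suppose that, for some $U\ge0$,

$$V_m(\pi)\le3\Psi_m(\pi)+U\quad\text{for all }\pi.\tag{2}$$

Let $\hat{\mathcal E}(\pi)=\hat B(A_J\pi)-B(\pi^*)+\Lambda\hat G(A_J\pi)_-$. Work on the event of Lemma 3 with $\theta=1/(12\Lambda)$. Bounding the term linear in $\mathcal C$ by $\mathcal C^2/4+C$ gives

$$|\hat{\mathcal E}-\mathcal E|\le\gamma(\Psi_m/2+U/12+C).\tag{3}$$

The objective (1) is nonnegative and equals $1$ at $\pi\equiv1$, where $\hat G(1)\ge1/\Lambda$. By Slater's condition, the constraint has a Lagrange multiplier $\mu\in[0,\Lambda]$ with $\mu\hat G(\hat\pi)=0$. First-order optimality of the Lagrangian in the direction of $A_J\pi$, together with convexity of $\mathcal C^2$, gives

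$$\gamma\int\frac{\pi-\hat\pi}{\hat\pi+\gamma}\,dx\le\hat{\mathcal E}(\pi)-\hat{\mathcal E}(\hat\pi)+\gamma\,\mathcal C(\pi)^2-\gamma\,\mathcal C(\hat\pi)^2.$$

Applying (3) to both strategies yields

$$\int\frac{\pi}{\hat\pi+\gamma}\,dx+\tfrac12\Psi_m(\hat\pi)\le\tfrac32\Psi_m(\pi)+U/6+C.\tag{4}$$

Now $\pi^{(m+1)}\ge(\hat\pi+\gamma)/2$ and $\Psi_m\le\Psi_{m+1}$. So (2) holds in epoch $m+1$ with $U/3+C$ in place of $U$.

*Conclusion.* In epoch $m'=\lceil m/2\rceil$, inequality (2) holds trivially with $U=2^{m'}$. The events of Lemma 3 hold in all epochs from $m'$ to $m$ except with probability $C2^{-m/2}\le C\gamma$. On these events, (2) holds in epoch $m$ with $U\le C$. Taking $\pi=\pi^*$ in (4) then gives $\mathcal E(\hat\pi)\le C\gamma$.

On the event used for safety in epoch $m$, Proposition 1(c) and $\chi\le\gamma^2$ give $\alpha\le C\gamma$. Thus $X(\pi^{(m+1)})\le C\gamma$ except with probability $C\gamma$. Both regret bounds follow, since $X\le1$, patients in epoch $m+1$ have $n\le t\le8n$, and $\sqrt n\,\gamma(n)$ is nondecreasing. ■

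## Appendix D: A Search Lemma

The covering property says nothing about cells whose risk is just below $\lambda$, and such cells can hide the ones we seek. The next lemma therefore does not try to recover a clustered set. It finds almost as many cells of almost the same quality.

**Lemma 4.** Fix $k\ge1$ and $K'$, and let $1\le j\le Cz$ with $z\ge1$. Let $S\subseteq S_0\subseteq\dots\subseteq S_k$ be nonempty sets of level-$j$ cells. Suppose that, for each $i\le j$, the members of $S$ lie in at most $K'2^{i(d-1)}$ cells of level $i$. Suppose that oracle $l\in\{1,\dots,k\}$, given a list of cells, accepts all listed members of $S_{l-1}$ and only members of $S_l$.

There is a randomized procedure that calls each oracle once and has at most $(Cz)^k$ parameter settings. For one setting, which depends only on $S$:

- every list has at most $(Cz)^k2^{jd/k}2^{2j(d-1)}/|S|$ cells;
- with probability at least $1-e^{-C'z}$, the output is a subset of $S_k$ with at least $|S|/(Cz)^k$ cells.

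Here $C'$ is arbitrary, and the constants in the conclusion depend on $k$, $K'$ and $C'$.

*Proof:* Call the cells of level $j_i=\lfloor ij/k\rfloor$ the nodes of depth $i$. A node of depth $i-1$ has $\beta_i=2^{d(j_i-j_{i-1})}\le C2^{jd/k}$ children.

We first make the tree spanned by $S$ regular, by the standard dyadic pigeonhole argument. For $i=k,\dots,1$, sort its nodes of depth $i-1$ by the dyadic range of their number of retained children. Keep the class with the most children in total, and trim each member to exactly $a_i$ children, where $a_i$ is a power of two. Each step retains a fraction at least $1/(Cz)$ of the leaves. With $M_i=a_1\cdots a_i$ and $M_0=1$, we obtain

$$M_k\ge|S|/(Cz)^k,\qquad M_i\le K'2^{j_i(d-1)}.$$

The parameters of the procedure are $a_1,\dots,a_k$.

Call a leaf *$l$-good* if it lies in $S_l$. Call a node of depth $i-1$ *$l$-good* if at least $4^{-l}a_i$ of its children are $l$-good. The root is $0$-good.

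Test $l$ is defined recursively. At a leaf it returns the answer of oracle $l$. At a node of depth $i-1$ it draws $\lceil Cz\beta_i/a_i\rceil$ children uniformly with replacement and tests them. It accepts if the accepted fraction is at least $2\cdot4^{-l}a_i/\beta_i$. All draws can be made before the oracle is called.

By the multiplicative Chernoff bound, the sampled fraction of $(l-1)$-good children reaches this cutoff at an $(l-1)$-good node. Likewise, the sampled fraction of $l$-good children stays below it at a node that is not $l$-good. For a large enough sampling constant, these events hold at all sampled nodes with the stated probability. By induction from the leaves, test $l$ then accepts all tested $(l-1)$-good nodes and only $l$-good nodes.

Start by holding the root. In stage $l=1,\dots,k$, apply test $l$ to all children of the held nodes, using one oracle call. Hold the accepted children, discarding any in excess of $M_l$. Inductively, the held nodes are $l$-good and number at least $4^{-l^2}M_l$. Output the leaves held at the end.

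The list in stage $l$ has size at most

$$M_{l-1}\beta_l\prod_{i>l}\frac{Cz\beta_i}{a_i}\le(Cz)^k2^{jd/k}\,\frac{M_l^2\,2^{d(j-j_l)}}{M_k}.$$

Since $d\le2(d-1)$, the numerator of the last fraction is at most $K'^22^{2j(d-1)}$. ■

## Appendix E: Proof of Theorem 2

Fix an integer $k$, to be chosen from $\varepsilon$. The algorithm works in phases with $\gamma=1,\frac12,\frac14,\dots$. A phase starts from a strategy $\pi$ with $\mathcal E(\pi)\le\gamma$ and ends with one having $\mathcal E\le\gamma/2$. The first phase starts from $\pi\equiv1$.

Put $z=\log(8/(\delta\gamma))$, and let $c_0\le1/4$ be a small constant. In this appendix, constants may depend on $k$ but not on $\delta$. Those multiplying $\gamma$ or $h^2$ in error bounds do not depend on $c_0$. The notation $\tilde O$ hides constants and powers of $z$.

Let $h=2^{-J}$ be the largest power of two with $h^2\le c_0\gamma$. Steps 1 and 3 give deterministic bounds $I,I'=\tilde O(1)$. Put $\zeta=c_0\gamma/I$ and $\xi=1/(II')$. Patients are processed in blocks of length

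$$n=\Big\lceil Cz^C\Big(h^{-d/k}\gamma^{-(d+2)/2}+\frac{\gamma^{-2}}{\rho+\gamma}\Big)\Big\rceil.\tag{5}$$

A phase uses $\tilde O(1)$ blocks and at most $\tilde O(\gamma^{-C})$ concentration events. We choose the sampling constants so that their conditional failure probabilities total at most $\delta\gamma/2$. These totals sum to $\delta$ over all phases, and we argue on the event that none fails.

In each block the algorithm *proposes* a strategy $\pi'$. We will ensure that $\mathcal E(\pi')\le C_1\gamma$ for a constant $C_1\ge1$. The algorithm deploys $\mathrm{mix}_\alpha\pi'$ with $\alpha=\min\{1,C_1\gamma/(\eta p_0)\}$, by adding independent biopsies with probability $\alpha$. By Proposition 1(c), the deployed strategy is feasible and has $X\le C\gamma$.

We now describe one improvement of $\pi$.

### Step 1: A comparison strategy

This step is used only in the analysis. Let $\tau=\pi^*$ on the level-$J$ cells that miss $\Gamma$. Give each remaining cell the value $0$ or $1$ so that $|b(\tau)|\le Fh^d$; this is possible by switching them on one at a time. These cells have total probability at most $Ch$, and $|\sigma-\lambda|\le L\sqrt d\,h$ on them. Hence $\mathcal L(\tau)$ and $\mathcal E(\tau)$ are at most $Ch^2$.

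Since $\tau$ is constant on every cell that misses $\Gamma$, the proof of Lemma 1 shows that $\tau$ belongs to

$$\mathcal T=\{\tau'\in\Pi_J:\ \mathcal C(\tau')\le K'\}$$

for a known constant $K'\ge2^dK$. This set is convex, contains the constant strategies, and is closed under $\tau'\mapsto1-\tau'$.

Let $u=(1-\pi)\tau$ be the biopsies to add and $v=\pi(1-\tau)$ those to withdraw. Then $u-v=\tau-\pi$ and $u+v=|\tau-\pi|$. Proposition 1 gives

$$|B(u)-B(v)|\le C\gamma,\qquad\int u|\sigma-\lambda|f\le C\gamma,\qquad D(v)-\lambda B(v)\le\mathcal L(\tau)\le Ch^2.\tag{6}$$

For a cell $Q$, let $w_Q=\int_Q(1-\pi)f$, and let $\sigma_Q$ be the mean of $\sigma$ on $Q$ under the weight $(1-\pi)f$. Partition $\{\tau=1\}$ into maximal cells of level at most $J$ that miss $\Gamma$, and level-$J$ cells that meet $\Gamma$. The parent of every part meets $\Gamma$, so the parts of any one level satisfy the counting hypothesis of Lemma 4.

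Discard the parts with $w_Q<h^{d+2}$, whose total weight is at most $h^2$. Give each remaining part a *floor*, which is a lower bound on $\sigma_Q$:

- if $Q$ meets $\Gamma$, the floor is $\lambda-L\sqrt d\,h$;
- otherwise, it is the largest member of $\{\lambda\}\cup\{\lambda+c_0\gamma(1+c_0)^i:i\ge0\}$ not exceeding $\sigma_Q$.

Group the parts by level, by floor, and by the dyadic range of $w_Q$. There are at most $I=\tilde O(1)$ groups. Write $m_S$ for the total weight of a group $S$ and $\theta_S$ for its floor. Discard the groups with $m_S<\zeta$, whose total weight is at most $c_0\gamma$. By (6), the remaining groups satisfy

$$\sum_Sm_S\le B(u),\qquad\sum_Sm_S\theta_S\ge D(u)-Cc_0\gamma,\qquad|\theta_S-\lambda|\le C\gamma/m_S.\tag{7}$$

### Step 2: Evaluating strategies and locating the threshold

An *evaluation block* proposes $\pi$. Outcomes are then observed with probability $q\ge\max(\pi,\rho,\gamma)$, and we form the weights $W$ as in Section IV-B. Such a block estimates $B$ and $D$ to accuracy $c_0\xi\gamma$ at two kinds of functions.

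- For $\tilde O(1)$ functions with values in $[0,1]$ fixed beforehand, including $1$, this follows from Lemma 2(b) and (5).
- For all $\pi\tau'$ with $\tau'\in\mathcal T$, apply Lemma 2(b) and (c) to the weights $\pi$ and $\pi W$, which lie in $[0,1]$. The error is $\tilde O(h^{1-d/2}n^{-1/2})$, which is small enough by (5).

Given $\tilde O(1)$ sets $U_i$ fixed before the block, consider the strategies

$$\pi\tau'+\sum_iy_i(1-\pi)1_{U_i},\qquad\tau'\in\mathcal T,\quad y_i\ge0,\quad\sum_iy_i\le1.\tag{8}$$

Differences of $\mathcal E$ within this family do not involve $B(\pi^*)$. By linearity, they are estimated to accuracy $Cc_0\xi\gamma\le\gamma$.

After one evaluation block, let $\bar\lambda$ be the largest $\theta\in[0,1]$ such that the estimate of $\theta B(\pi\tau')-D(\pi\tau')$ is at most $3\gamma$ for every $\tau'\in\mathcal T$. Since

$$\lambda B(\pi\tau')-D(\pi\tau')=\mathcal L(\pi)-\mathcal L(\pi-\pi\tau')\le2\gamma,$$

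we have $\bar\lambda\ge\lambda$. Taking $\tau'=1-\tau$ and using (6) gives $(\bar\lambda-\lambda)B(u)\le C\gamma$. Therefore every group satisfies

$$|\theta_S-\bar\lambda|\le C\gamma/m_S.\tag{9}$$

### Step 3: Searching for each group

A *guess* consists of:

- a level $1\le j\le J$;
- powers of two $w\in[h^{d+2}/2,1]$ and $m\in[\zeta/2,1]$;
- a multiple $\theta$ of $\Delta=\zeta/m$ within $C\gamma/m$ of $\bar\lambda$;
- a parameter setting for Lemma 4.

There are $\tilde O(1)$ guesses, and the algorithm tries them all. By (9), each group $S$ has a *correct* guess. This guess has the level of $S$ and the setting given by Lemma 4, and it satisfies

$$w\le w_Q<2w\ \ (Q\in S),\qquad m\le m_S<2m,\qquad\theta_S-\Delta<\theta\le\theta_S.$$

Throughout, *mark* each patient independently with probability $1-\pi(x)$. For a given guess, first propose $\pi$ for one block. Call a level-$j$ cell *eligible* if it receives between $3nw/4$ and $3nw$ marked patients. Since $nw\ge Cz$, all cells with $w_Q\in[w,2w]$ are eligible, and all eligible cells have $w_Q\in[w/2,4w]$.

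Let $S_l$ be the set of eligible cells with $\sigma_Q\ge\theta-l\Delta$, and run the procedure of Lemma 4. Oracle $l$ first removes the ineligible cells from its list. It then runs rounds with precision $\nu=\frac12,\frac14,\dots$, ending with the first $\nu\le\Delta/2$. Thus $\nu\ge\Delta/4$ in every round. With $U$ the nonempty set of surviving cells, a round is as follows.

1. Put $y=\min\{1,\min(m,\gamma/\nu)/(4w|U|)\}$. Use an evaluation block to choose $\tau'\in\mathcal T$ minimizing the estimate of $\mathcal E(\pi')-\mathcal E(\pi)$, where $\pi'=\pi\tau'+y(1-\pi)1_U$. Abandon the guess if this estimate exceeds $(C_1-2)\gamma$.
2. Propose $\pi'$ for one block, selecting marked patients with probability $y1_U(x)$ and unmarked patients with probability $\tau'(x)$. Abandon the guess if some cell of $U$ has fewer than $Cz/\nu^2$ selected marked patients.
3. The outcomes of these patients estimate each $\sigma_Q$ to accuracy $\nu$. Remove the cells whose estimate is below $\theta-(l-1)\Delta-\nu$.

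The final survivors include all listed members of $S_{l-1}$ and lie in $S_l$, as Lemma 4 requires. The first check ensures that $\mathcal E(\pi')\le C_1\gamma$ for every proposal, whether or not the guess is correct. It remains to show that a correct guess passes both checks.

*The first check.* The added mass $\mu=yB((1-\pi)1_U)$ is at most $\min(m,\gamma/\nu)$, and hence at most $B(u)$. So

$$\pi''=\pi-\frac{\mu}{B(u)}\,v+y(1-\pi)1_U$$

is among the candidates. By (6), $|b(\pi'')|\le C\gamma$. By the previous round, or trivially in the first round, every cell of $U$ satisfies

$$\sigma_Q\ge\theta-(l-1)\Delta-4\nu\ge\lambda-C\gamma/m-4\nu.$$

Using (6) again,

$$\mathcal L(\pi'')\le\mathcal L(\pi)+Ch^2+\mu(C\gamma/m+4\nu)\le C\gamma.$$

Proposition 1(b) gives $\mathcal E(\pi'')\le C_2\gamma$, with $C_2$ independent of $C_1$. The check is passed if we set $C_1=C_2+3$.

*The second check.* Each cell of $U$ expects at least $nyw/2$ selected marked patients. Since $\nu\ge\zeta/(4m)$ and $\zeta\le\gamma$, it suffices that

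$$n\ge Cz\,\zeta^{-2}\big(m^2/w+|U|m\big).$$

We have $m\le2|S|w$, $|S|\le K'2^{j(d-1)}$ and $w\le F2^{-jd}$. With the list size from Lemma 4, these give

$$m^2/w+|U|m=\tilde O\big(h^{-d/k}2^{2j(d-1)}w\big)=\tilde O\big(h^{-d/k}h^{2-d}\big).$$

So the block length (5) suffices.

The correct guess for $S$ therefore outputs a set $U_S$ such that $u_S=(1-\pi)1_{U_S}$ satisfies

$$B(u_S)\ge m_S/I',\qquad D(u_S)\ge\big(\theta_S-2(k+1)\zeta/m_S\big)B(u_S),\tag{10}$$

where $I'=\tilde O(1)$ comes from Lemma 4.

### Step 4: Updating the strategy

Use one more evaluation block, and replace $\pi$ by the strategy with the least estimated $\mathcal E$ in the family (8) built from the outputs of all guesses. By (10), this family contains $\pi-\xi v+u'$, where

$$u'=\xi\sum_S\frac{m_S}{B(u_S)}\,u_S.$$

By (7) and (10), $B(u')\le\xi B(u)$ and $D(u')\ge\xi(D(u)-Cc_0\gamma)$. The functional $\mathcal E$ is convex, nondecreasing in $B$, and nonincreasing and $\Lambda$-Lipschitz in $D$. Hence

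$$\mathcal E(\pi-\xi v+u')\le\mathcal E(\pi+\xi(\tau-\pi))+Cc_0\xi\gamma\le(1-\xi)\mathcal E(\pi)+Cc_0\xi\gamma.$$

For $c_0$ small enough, the new strategy has $\mathcal E\le(1-\xi)\mathcal E(\pi)+\xi\gamma/4$, including the estimation error. This preserves $\mathcal E\le\gamma$. After $\lceil2/\xi\rceil=\tilde O(1)$ improvements we have $\mathcal E\le(e^{-2}+1/4)\gamma\le\gamma/2$, and the phase ends.

Phase lengths grow geometrically. So a patient $t$ in the phase with accuracy $\gamma$ has $t\ge1/(2\gamma)$ and

$$t=\tilde O\Big(\gamma^{-(d+2+d/k)/2}+\frac{\gamma^{-2}}{\rho+\gamma}\Big).$$

It follows that $z\le C\log(8t/\delta)$ and $\gamma=\tilde O(t^{-2/(d+2+d/k)}+\psi(t))$. Taking $k\ge1/\varepsilon$ completes the proof. ■

## Appendix F: Proof of Theorem 3

Throughout, $f\equiv1$ and $x^1$ denotes the first coordinate. We use the chain rule for the Kullback–Leibler (KL) divergence and the inequalities of Pinsker and Fano [19].

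### A. The Cost of Certifying the FNR

Let $P$ have $\sigma(x)=x^1$, so that $\lambda=\sqrt\eta\le1/2$. Let $P'$ have risk $\sigma+\epsilon\varphi$, where $\varphi$ is the tent function of slope one in $x^1$ supported on $[\lambda/4,\lambda/2]$. For small $\epsilon>0$, both decision surfaces are hyperplane sections, so both distributions belong to all three classes. All functionals below refer to $P$.

Any strategy feasible under both distributions has $X\ge c_1\epsilon$, for a constant $c_1>0$. Indeed, if $\int\pi\varphi>\frac{1-\eta}2\int\varphi$, then $X\ge\mathcal L\ge c$. Otherwise, feasibility under $P'$ gives

$$G\ge\epsilon\int(1-\eta-\pi)\varphi\ge c\epsilon,$$

and $X\ge b-G\ge(1/\lambda-1)G\ge G$.

Stop the algorithm just before patient $t$ if $\pi_t$ is infeasible under $P$ or if $\sum_{i\le t}X(\pi_i)\ge c_1\epsilon T$. Let $H$ be the event that it is not stopped by time $T$. On $H$, some strategy is infeasible under $P'$, so $P'(H)\le\delta$.

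Over the patients before stopping, Proposition 1(a) gives $\sum_t\int_{x^1\le\lambda/2}\pi_t\le C\epsilon T$. The KL divergence from $P$ to $P'$ of the stopped observations is therefore at most $C\epsilon^2(\rho T+\epsilon T)$. Take $\epsilon=c\psi(T)$ with $c$ small. Pinsker's inequality gives $P(H)\le\delta+1/4$.

Thus, with $P$-probability at least $3/4-2\delta$, all strategies are feasible and $\sum_tX(\pi_t)\ge c_1\epsilon T$. This proves $R^*(T)\ge cT\psi(T)$.

### B. The Cost of Finding High-Risk Regions

*Construction.* Let $h$ be a small power of two, and put $\Delta=h/16$. Choose $N$ disjoint groups, each of $M\ge2$ cells of side $h$ inside $\{x^1<1/2\}$. Select one cell from each group, uniformly and independently. For a selected cell with center $o$, define the bump

$$\min\{2\Delta,\ (h/4-\|x-o\|_\infty)_+\}.$$

Let $u(x)$ be $-\Delta+(x^1-1/2)_+$ plus the sum of the bumps. This function is $1$-Lipschitz. It equals $\Delta$ on the central *core* of side $h/4$ in each selected cell, and $-\Delta$ on the other cells of the groups. Its zero set consists of a hyperplane section and the boundaries of $N$ cubes of side $3h/8$.

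Put $\sigma=\lambda+u$, where

$$\lambda=\frac{\eta\int u-\int_{u<0}u}{|\{u<0\}|-\eta}.$$

This value does not depend on the selection, and it makes the FNR of $1\{u>0\}$ equal to $\eta$. The numerator is $\eta/8+O(h)$, and the denominator lies in $[1/8,1/2]$ for small $h$. Hence $\eta/5\le\sigma\le4/5$.

The cells in $\{x^1<1/2\}$ form $h^{1-d}$ rows parallel to the first axis. We choose the groups as follows.

- For $\mathcal P_L$, pair up all these cells, so $M=2$ and $N=h^{-d}/4$.
- For $\mathcal P_A$, use whole rows, so $M=1/(2h)$ and $N=h^{1-d}$. The area of $\Gamma$ is at most $2d+1$.
- For $\mathcal P_C$, use the first two cells of each row, so $M=2$ and $N=h^{1-d}$. If $2^{-j}\ge h$, then $\Gamma$ meets at most three layers of level-$j$ cells. If $2^{-j}<h$, each face of each small cube meets at most $(2^jh)^{d-1}$ cells. So the covering property holds with $K=2d+1$.

*Reduction to identification.* Fix a group, and condition on the selections in the others. Let $k^*$ index its selected cell, and let $e_t(k)$ be the average of $\pi_t$ on its cell $k$. The group contributes at least $\Delta(h/4)^dY$ to $\sum_t\mathcal L(\pi_t)$, where

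$$Y=\sum_{t\le T}\Big(1-\operatorname{avg}_{\rm core}\pi_t+4^d\sum_{k\ne k^*}e_t(k)\Big).$$

Let $t_0$ be the first time at which $\sum_{t\le t_0}\sum_ke_t(k)\ge4^{-d}T/2$, or $T$ if there is none. Let $\hat k$ maximize $\sum_{t\le t_0}e_t(k)$.

If $Y<T/4$, then by time $T$ cell $k^*$ accumulates more than $\frac34 4^{-d}T$, while the others together accumulate less than $\frac14 4^{-d}T$. Hence $\hat k=k^*$.

The guess $\hat k$ depends only on the observations before $t_0$. Let $P_k$ be their law when $k^*=k$, and let $P_0$ be their law when this group's bump is deleted. Then

$$\frac1M\sum_k\mathrm{KL}(P_0\|P_k)\le\frac{Ch^{d+2}}M\,E_0\sum_{t<t_0}\sum_k(\rho+e_t(k))\le CTh^{d+2}\Big(\rho+\frac1M\Big).\tag{11}$$

If the right side is at most $1/18$, Pinsker's inequality gives $\Pr(\hat k=k^*)\le1/M+1/6\le2/3$.

We also have $\mathrm{KL}(P_k\|P_0)\le CTh^{d+2}$. If this is at most $\frac14\log M$ and $M\ge8$, Fano's inequality gives $\Pr(\hat k=k^*)\le\frac14+\log2/\log M\le2/3$.

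In either case, each group has $Y\ge T/4$ with probability at least $1/3$. So, with probability at least $1/5$, this holds for at least $N/6$ groups. The same probability bound holds for some fixed selection. Intersecting with the event that all strategies are feasible, and using Proposition 1(a), gives

$$R^*(T)\ge cTNh^{d+1}.$$

*Choice of $h$.* For $\mathcal P_L$ and $\mathcal P_C$, bound (11) permits $h\asymp T^{-1/(d+2)}$. The resulting regrets are $cTh$ and $cTh^2$, respectively.

For $\mathcal P_A$, bound (11) permits $h\asymp\min\{(\rho T)^{-1/(d+2)},T^{-1/(d+3)}\}$, and the Fano bound permits $h\asymp(\log T/T)^{1/(d+2)}$. Each choice gives regret $cTh^2$. Combining these bounds with part A proves the theorem. ■

## References

[1] L. Song, W. Hsu, J. Xu, and M. van der Schaar, "Using contextual learning to improve diagnostic accuracy: Application in breast cancer screening," *IEEE Journal of Biomedical and Health Informatics*, DOI 10.1109/JBHI.2015.2414934.

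[2] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Transactions on Information Theory*, vol. 51, no. 11, 2005.

[3] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Transactions on Information Theory*, vol. 52, no. 4, 2006.

[4] P. Rigollet and X. Tong, "Neyman–Pearson classification, convexity and stochastic constraints," *Journal of Machine Learning Research*, vol. 12, 2011.

[5] X. Tong, "A plug-in approach to Neyman–Pearson classification," *Journal of Machine Learning Research*, vol. 14, 2013.

[6] M. M. Kalan and S. Kpotufe, "Distribution-free rates in Neyman–Pearson classification," arXiv:2402.09560, 2024.

[7] A. Uppal, S. Singh, and B. Póczos, "Nonparametric density estimation and convergence rates for GANs under Besov IPM losses," in *NeurIPS*, 2019.

[8] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, 2000.

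[9] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Annals of Statistics*, vol. 41, 2013.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, 2002.

[11] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," in *ICML*, 2014.

[12] Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, and Z. S. Wu, "Equal opportunity in online classification with partial feedback," arXiv:1902.02242, 2019.

[13] A. Ben Yahmed, "Improved regret bounds for stochastic contextual bandits with general constraints," arXiv:2612.35010, 2026.

[14] T. Z. Baharav, S. Dragazis, and A. Pacchiano, "The good, the bad, and the sampled: A no-regret approach to safe online classification," arXiv:2510.01020, 2025.

[15] Y. Guo, D. Prinster, S. Saria, and A. Liu, "High probability risk control for online policy learning," arXiv:2611.13163, 2026.

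[16] M. Anthony and K. Salehzadeh Nobari, "Finite-sample coverage audits for high-recall candidate generation: Certification and learning-theoretic design," arXiv:2607.21480, 2026.

[17] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[18] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, 1956.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
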